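# EXTREMAL KERNELS FOR AUDITING TRAINING GAIN IN PROGRESS TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How large, and how small, can the gain from training be when the target is known only through local constraints? For progress tasks of horizon $H$ and adjacent variation $\kappa$, EnvAudit bounds this gain by two geometric sums and proves sharpness in a subfamily with $\kappa=1/(4H)$. When $\kappa H\to\infty$, that interval tends to $[0,1]$. We determine the largest gain exactly, for every horizon and all admissible parameters. It is attained by a clipped linear ramp, so an $H$-dimensional polynomial optimization reduces to one variable. A two-parameter family determines the smallest gain up to an explicit error of order $\min\{H^{-1/2},\kappa\}$, and we prove that this second reduction is not exact in general. We also give a closed-form certificate that is always contained in the earlier one, and compute the exact limiting gain range as $\kappa H\to\infty$. Budgeted source rankings can consequently be certified at every horizon with no variation constraint.

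## 1 INTRODUCTION

Choosing a training source before training requires a bound on what the resulting policy will gain in the target. EnvAudit (Anonymous, 2026) studies a model in which such a bound can be proved. Training adds a constant to one action probability, and the target is a progress chain with unknown rates. Neighboring rates differ by at most $\kappa$. That paper's Theorem 1 encloses the gain by a coupling argument, and its budget decisions follow from the enclosure.

**The question and its difficulty.** *What is the actual range of gains over all compatible targets?* The coupling bounds are attained only by affine rate vectors of slope $\pm\kappa$. Once $(H-1)\kappa>1$, such vectors cannot consist of probabilities, and the extremal targets must bend. Dynamic programming does not directly find them, because each rate is shared by all visits to its state and by both policies.

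**Main contribution.** We treat the full target class, with no added assumption.

1. A rising ramp attains the largest gain at every finite horizon. Capped falling ramps attain the smallest gain up to an error that vanishes uniformly in $\kappa$ (Theorem 1).
2. A closed-form interval improves the earlier one and stays away from zero and one. The true endpoints have explicit limits as $\kappa H\to\infty$ (Theorem 2).
3. Completion-probability thresholds for choosing a source hold uniformly in $H$ and $\kappa$ (Corollary 3).

The difference between the two endpoints is real. A minimizing target can require at least a constant times $\sqrt H$ descents where a ramp has at most two (Proposition 4).

**Why the result is useful.** In the earlier paper's numerical setting, with any fixed $\kappa>0$, its interval tends to $[0,1]$. The true range tends to approximately $[0.0123,0.4394]$.

## 2 RELATED WORK

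**Static utility certificates: the closest work.** The target class, budget model, and comparison of policies in one shared environment come from EnvAudit (Anonymous, 2026). We recall its gain bound in (2). We know of no earlier determination of either endpoint beyond the affine case.

**Policy sensitivity.** Identity (7) is an instance of the performance difference lemma (Kakade and Langford, 2002). Asadi et al. (2018) and Metelli (2024) bound value differences through Lipschitz constants of the dynamics. Lobel and Parr (2024) prove a simulation lemma that is tight over general Markov decision processes. These results do not optimize over the present constraints. Identity (8) is an elementary pure-birth analogue of the weighted-gradient intertwinings of Chafaï and Joulin (2013).

**Sums of geometric variables.** Stochastic comparisons of such sums are studied by Boland et al. (1994) and Zhao and Balakrishnan (2009). Our likelihood-ratio arguments follow the total-positivity method (Karlin, 1968). We also use Schur's log-convexity of complete symmetric means (Hardy et al., 1952, Theorem 220). The new steps are a rearrangement for a *difference* of two returns and a monotonicity theorem for their gradient ratio.

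## 3 THE GAIN RANGE AND ADMISSIBLE TARGETS

Fix an integer $H\ge1$ and parameters $\eta\in(0,1]$, $d\in(0,1/4]$, $\kappa\in[0,1]$. The task starts in state $0$ and lasts $H$ steps. In state $i<H$, its two actions advance by one with probabilities $\lambda_i$ and $\lambda_i+\eta$, where $0\le\lambda_i\le1-\eta$. Otherwise the state is unchanged. The base policy chooses the second action with probability $1/4+i/(4H)$, and training adds $d$ to this probability. The return is the expected final state divided by $H$.

Put
$$s=\eta/4,\qquad m=\eta d,\qquad \ell_i=s(1+i/H),\qquad u_i=\ell_i+1-\eta .$$
The base forward rates $b_i=\lambda_i+\ell_i$, $0\le i<H$, range over
$$\mathcal K=\{b:\ \ell_i\le b_i\le u_i,\ |b_{i+1}-b_i|\le\kappa\},\tag{1}$$
which we assume nonempty. The trained rates are $b+m$, with scalars added coordinatewise. Both sets of rates lie in $[s,1-s]$.

For a rate vector $p$, let $X_t$ be the associated chain and let $J(p)=\mathbb EX_H/H$. The gain is $g(b)=J(b+m)-J(b)$. Since $\mathcal K$ is compact and convex, the possible gains form an interval $[g_-,g_+]$. For fixed $\eta,d$, Theorem 1 of EnvAudit states that
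$$mG_-\le g_-\le g_+\le\min\{1,mG_+\},\qquad G_\pm=\frac1H\sum_{n=0}^{H-1}(1\pm\kappa)^n,\tag{2}$$
with both bounds attained when $\eta=1/4$ and $\kappa=1/(4H)$.

If $d$ is known only within an interval, use its endpoints, since $g$ increases with $d$. An interval for $\eta$ adds one scalar variable to the optimizations below.

**Ramps.** With $\sigma=\min\{\kappa,s/H\}$, define
$$\underline b_i=\ell_{H-1}-\sigma(H-1-i),\qquad \overline b_i=u_0+\sigma i .$$
Every $b\in\mathcal K$ satisfies $\ell\le\underline b\le b\le\overline b\le u$. Let $[v]_i$ be the point of $[\underline b_i,\overline b_i]$ nearest to $v$. The *rising ramps* and *capped falling ramps* are
$$R^z_i=[z+\kappa i]_i,\qquad F^{z,w}_i=[\min\{w,z-\kappa i\}]_i,\qquad z\in\mathbb R,\ w\in[s,1].$$
They belong to $\mathcal K$, because minima and maxima preserve the bound on adjacent differences.

## 4 EXTREMAL KERNELS FOR THE PROGRESS CERTIFICATE

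**Theorem 1 (Extremal kernels)** *For all admissible $H,\eta,d,\kappa$,*
$$g_+=\max_z g(R^z).\tag{3}$$
*Moreover, with $\varepsilon=\min\{(\eta H)^{-1/2},\,4\kappa/\eta\}$,*
$$\min_{z,w}g(F^{z,w})-4\varepsilon\ \le\ g_-\ \le\ \min_{z,w}g(F^{z,w}).\tag{4}$$

**Proof sketch.** Sorting a suitable prefix of $b$ and raising the remaining rates produces a nondecreasing vector with no smaller gain. At any nondecreasing vector, the ratio $\partial_iJ(b+m)/\partial_iJ(b)$ increases strictly with $i$. The gradient of $g$ therefore changes sign at most once, and first-order optimality forces a ramp. Appendices A and B give the full proof.

For (4), a martingale compares the chain with deterministic motion, whose gain can be optimized pointwise using one multiplier. Appendix C gives the full proof.

**Computational cost.** The function $z\mapsto g(R^z)$ is piecewise polynomial, with at most $2H$ breakpoints and degree at most $H$. Forward propagation computes each piece. For rational inputs, univariate root isolation gives $n$ bits of $g_+$ in time polynomial in $H$, $n$, and the input length.

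**Theorem 2 (Closed-form certificate and exact limit)** *Let $\theta=(s+m)/(1-3s+m)$. Every $b\in\mathcal K$ satisfies*
$$\frac mH\sum_{n=0}^{H-1}\max\Big\{(1-\kappa)^n,\ \theta\big(1+\tfrac sH\big)^n\Big\}\le g(b)\le\frac mH\sum_{n=0}^{H-1}\min\Big\{(1+\kappa)^n,\ \theta^{-1}\big(1+\tfrac sH\big)^n\Big\}.\tag{5}$$
*For fixed $\eta,d$, along any sequence with $\kappa H\to\infty$,*
$$\begin{aligned}
g_-&\to\Gamma_-:=m\,\frac{e^s-1}{s}\Big(1-\frac{1-\eta}{(1-3s)e^s+m}\Big),\\
g_+&\to\Gamma_+:=m\,\frac{e^s-1}{s}\Big(1+\frac{1-\eta}{se^s+m}\Big).
\end{aligned}\tag{6}$$

**Proof of the certificate.** Let $Y$ have rates $b$ and $X$ have rates $p=b+m$. Put $V_n(i)=\mathbb E_iX_n$ and, for $i+n<H$, put $D_n(i)=V_n(i+1)-V_n(i)$. Telescoping $\mathbb EV_{H-t}(Y_t)$ gives
$$g(b)=\frac mH\sum_{t=0}^{H-1}\mathbb E\,D_{H-1-t}(Y_t).\tag{7}$$
Computing $V_{n+1}(i)-V_n(i)$ from the first step and from the last step gives
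$$p_iD_n(i)=\mathbb E_i\,p_{X_n}.\tag{8}$$
One step from $k$ changes the mean rate from $p_k$ to $p_k(1+p_{k+1}-p_k)$. Hence $(1-\kappa)^n\le D_n(i)\le(1+\kappa)^n$.

The same step increases the means of $\ell_X+m$ and $u_X+m$ by $sp_k/H$. Since $\ell_k+m\le p_k\le u_k+m$, induction gives
$$(\ell_i+m)(1+s/H)^n\le\mathbb E_i\,p_{X_n}\le(u_i+m)(1+s/H)^n.$$
Also $(\ell_i+m)/(u_i+m)\ge\theta$, so
$$\theta(1+s/H)^n\le D_n(i)\le\theta^{-1}(1+s/H)^n.\tag{9}$$
Substituting both pairs of bounds into (7) proves (5). Appendix D proves (6). ∎

**Comparison with the earlier certificate.** Since $m/\theta\le1/2$, the upper bound in (5) is below one. Thus (5) is always contained in (2).

The proof also shows exactly when the geometric sums are sharp. Equality $g(b)=mG_\pm$ requires $D_{H-1}(0)=(1\pm\kappa)^{H-1}$, which forces $b_{i+1}-b_i=\pm\kappa$ for every $i$. Conversely, such vectors give equality. Therefore
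$$g_\pm=mG_\pm\iff (H-1)\,|\kappa\mp s/H|\le1-\eta .$$

Table 1: Limiting intervals for $\eta=d=1/4$ and $\kappa H\to\infty$, rounded outward.

| Earlier bound (2) | Closed form (5) | True range (6) |
|---|---|---|
| $[0,\,1]$ | $[0.0092,\,0.4515]$ | $[0.0123,\,0.4394]$ |

## 5 FROM GAIN BOUNDS TO BUDGETED DECISIONS

In the budget model of EnvAudit, source A completes with probability $q_A$ and otherwise returns the base policy. Its utility is $q_Ag_A$. For $q_B>0$, it beats source B exactly when $q_A/q_B>g_B/g_A$. The thresholds for $g_B/g_A$ in that paper's Corollary 3 tend to zero and one as $\kappa H\to\infty$.

**Corollary 3 (Uniform completion thresholds)** *Let two sources have shifts $0<d_B<d_A\le1/4$, with corresponding values $\theta_B,\theta_A$ of $\theta$. Put $\Delta=d_A/d_B-1$ and $\Theta=\theta_A\theta_B$. For every $H$, every $\kappa$, and every compatible target,*
$$\frac{\Theta}{\Theta+\Delta}\le\frac{g_B}{g_A}\le\frac1{1+\Delta\Theta}.$$

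**Proof and interpretation.** Identity (7) also applies with B as the base, and (9) depends only on the faster rates. With $S=H^{-1}\sum_{n<H}(1+s/H)^n$, we obtain
$$\theta_B\le\frac{g_B}{\eta d_BS}\le\theta_B^{-1},\qquad \theta_A\le\frac{g_A-g_B}{\eta(d_A-d_B)S}\le\theta_A^{-1}.$$
Thus $\Delta\Theta\le(g_A-g_B)/g_B\le\Delta/\Theta$. ∎

The two programs in Theorem 4 of EnvAudit use $\eta=1/4$ and have shifts at most $2^{-26}$ below $1/4$ and $1/5$. At those reference shifts, our thresholds are $12/173$ and $644/647$. Allowing for the shift error gives $0.069<g_B/g_A<0.996$. Hence B wins when $(q_A,q_B)=(1/15,1)$, and A wins when both always complete. This reversal holds at every horizon without any information about adjacent variation.

## 6 WHAT RAMPS CAN AND CANNOT ESTABLISH

**The lower reduction is not exact.** A *descent* of $b$ is an index $l$ with $b_l>b_{l+1}$. When $\kappa=1$, a capped falling ramp consists of two nondecreasing pieces separated by at most one state, so it has at most two descents.

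**Proposition 4 (Minimizers descend gradually)** *Let $\kappa=1$ and $\eta=d=1/4$. There is $c>0$ such that, for all sufficiently large $H$, every minimizer of $g$ on $\mathcal K$ has at least $c\sqrt H$ descents.*

Appendix E gives the proof.

**Scope.** Outside the affine case, we determine $g_-$ at finite $H$ only up to the error in (4). That error is additive and its constant is not optimized, so (5) is often the better lower certificate at moderate horizons. The thresholds in Corollary 3 are not claimed to be sharp. All results use normalized progress as the return.

## 7 DISCUSSION AND CONCLUSION

The most favorable compatible target stays at its lowest permitted rates, rises as quickly as allowed, and then stays at its highest permitted rates, with some phases possibly empty. The least favorable gain is approached by a descent, whose exact finite-horizon shape remains open. Local variation information narrows the gain range, but the probability constraints alone keep it bounded away from zero and one.

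## REFERENCES

Anonymous. EnvAudit: Auditing the training utility of synthetic agent environments under a fixed budget. Submission to ICLR 2027, 2026.

K. Asadi, D. Misra, and M. L. Littman. Lipschitz continuity in model-based reinforcement learning, 2018. arXiv:1804.07193.

P. J. Boland, E. El-Neweihi, and F. Proschan. Schur properties of convolutions of exponential and geometric random variables. *Journal of Multivariate Analysis*, 48:157–167, 1994.

D. Chafaï and A. Joulin. Intertwining and commutation relations for birth–death processes. *Bernoulli*, 19(5A):1855–1879, 2013.

G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Second edition, Cambridge University Press, 1952.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

S. Karlin. *Total Positivity*, Volume I. Stanford University Press, 1968.

S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma, 2024. arXiv:2406.16249.

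A. M. Metelli. Performance improvement bounds for Lipschitz configurable Markov decision processes, 2024. arXiv:2402.13821.

B. A. Rogozin. An estimate for concentration functions. *Theory of Probability and Its Applications*, 6:94–97, 1961.

P. Zhao and N. Balakrishnan. Likelihood ratio ordering of convolutions of heterogeneous exponential and geometric random variables. *Statistics & Probability Letters*, 79:1717–1723, 2009.

## A HITTING TIMES AND THEIR CLASSICAL PROPERTIES

A *list* is a finite multiset. Inclusion respects multiplicities, and commas denote union. Let $h_n(v)$ be the sum of all monomials of degree $n$ in a list $v$ of $N\ge1$ positive numbers, with $h_0=1$ and $h_n=0$ for $n<0$.

The sequence $h_n(v)$ is a convolution of geometric sequences and is therefore log-concave. So $\varrho_n(v)=h_{n-1}(v)/h_n(v)$ is nondecreasing in $n\ge0$. From $h_n(v,w)=\sum_{l\le n}w^{n-l}h_l(v)$, the ratio $\varrho_n(v,w)$ is a weighted average of the $\varrho_l(v)$ with $0\le l\le n$. Consequently,
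$$\varrho_{n'}(v')\le\varrho_n(v)\qquad\text{if }0\le n'\le n\text{ and }v\subseteq v'.\tag{10}$$

If $\omega$ is uniform on the probability simplex, then $h_n(v)=\binom{n+N-1}{n}\mathbb E\langle\omega,v\rangle^n$. By Cauchy–Schwarz, $h_n(v)/\binom{n+N-1}{n}$ is log-convex in $n$. In particular, $h_{n+1}/h_n\ge\frac{n+N}{n+1}\frac{h_1}{N}$. This and differentiation of the same representation give
$$(n+1)h_{n+1}\ge h_1h_n,\qquad \frac{d}{d\mu}h_n(v-\mu)=-(n+N-1)h_{n-1}(v-\mu).\tag{11}$$

For a list $U$ of rates in $(0,1)$, let $T_U$ be a sum of independent geometric variables on $\{1,2,\dots\}$ with those success probabilities. Write $\Pi(U)$ for the product of the rates. Then
$$f_t(U):=\mathbb P(T_U=t)=\Pi(U)h_{t-|U|}(1-U),\qquad Q_t(U):=\mathbb P(T_U\le t)=\Pi(U)h_{t-|U|}(1-U,1).$$
With $p_{<k}=(p_0,\dots,p_{k-1})$, we have $HJ(p)=\sum_{k=1}^HQ_H(p_{<k})$.

Let $\Phi$ stand for either $f$ or $Q$. Conditioning on the first trial of the variable with rate $x$ gives
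$$\Phi_t(S)=\Phi_t(S,x)+\frac{\Phi_{t+1}(S,x)-\Phi_t(S,x)}{x}.\tag{12}$$
Applying this twice yields
$$Q_H(S,x')-Q_H(S,x)=\frac{x'-x}{xx'}\,f_{H+1}(S,x,x').\tag{13}$$

**Lemma 5 (Ratio inequalities)** *For nonempty lists, and wherever the denominators are positive:*

1. *$\Phi_{t-1}(U)/\Phi_t(U)$ does not increase when $U$ is enlarged.*
2. *For $x\le x'$, $\Phi_t(S,x')/\Phi_t(S,x)$ does not decrease when $S$ is enlarged.*
3. *For $t\ge|U|$,*
$$Q_t(U)^2-Q_{t-1}(U)Q_{t+1}(U)\le\frac{|U|}{t(t+1-|U|)}Q_t(U)^2.$$

*Proof.* Part 1 is (10). By (12), the ratio in part 2 equals
$$\frac{x'}x\cdot\frac{1-(1-x)r}{1-(1-x')r},\qquad r=\frac{\Phi_t(S,x,x')}{\Phi_{t+1}(S,x,x')}.$$
It is nonincreasing in $r$, so part 1 applies.

Part 3 is an equality at $t=|U|$. For larger $t$, log-convexity of $Q_t(U)/\binom t{|U|}$ gives
$$\frac{Q_{t-1}Q_{t+1}}{Q_t^2}\ge\frac{(t+1)(t-|U|)}{t(t+1-|U|)}=1-\frac{|U|}{t(t+1-|U|)}.\qquad∎$$

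## B PROOF OF THE EXACT UPPER ENDPOINT

### B.1 REDUCTION TO NONDECREASING RATES

**Lemma 6 (Rearrangement)** *For each $b\in\mathcal K$, some nondecreasing $b'\in\mathcal K$ has $g(b')\ge g(b)$.*

*Proof.* Put $\gamma(U)=Q_H(U+m)-Q_H(U)$, so that $Hg(b)=\sum_{k=1}^H\gamma(b_{<k})$. Define $\alpha(S)=\Pi(S+m)/\Pi(S)$ and, for $1\le|V|\le H+1$,
$$\beta(V)=\frac{h_{H+1-|V|}(1-V-m)}{h_{H+1-|V|}(1-V)}=\exp\Big(-H\int_0^m\varrho_{H+1-|V|}(1-V-\mu)\,d\mu\Big).$$
The second equality uses (11). Both $\alpha$ and $\beta$ are nondecreasing under inclusion, the latter by (10). For $x<x'$ and $|S|\le H-1$, (13) gives
$$\operatorname{sign}\{\gamma(S,x')-\gamma(S,x)\}=\operatorname{sign}\{\alpha(S)\beta(S,x,x')-1\}.\tag{14}$$

Run insertion sort on $b$. Intermediate vectors need not lie in $\mathcal K$. At stage $i\ge1$, the current vector is $(c_0,\dots,c_{i-1},b_i,\dots,b_{H-1})$, where $c$ is the increasing rearrangement of $b_{<i}$. If $b_i\ge c_{i-1}$, proceed to the next stage. Otherwise set
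$$\chi=\alpha(c_{<i-1})\,\beta(c_{<i},b_i).$$

*Case $\chi\le1$.* Insert $b_i$ by adjacent swaps. Swapping it with $c_l>b_i$ changes only the summand $k=l+1$, from $\gamma(c_{<l},c_l)$ to $\gamma(c_{<l},b_i)$. Since $\alpha(c_{<l})\beta(c_{<l+1},b_i)\le\chi$, (14) shows that the gain does not decrease. Proceed to the next stage.

*Case $\chi>1$.* For $l=H-1,H-2,\dots,i$, in that order, raise coordinate $l$ to $\max_{j\le l}b_j$, and then stop. Each affected summand changes from some $\gamma(S,x)$ to $\gamma(S,x')$, where $x<x'$, $S\supseteq c_{<i}$, and $(S,x,x')\supseteq(c_{<i},b_i)$. Thus $\alpha(S)\beta(S,x,x')\ge\chi$, and again the gain does not decrease.

The final vector is a sorted prefix followed by a possibly empty tail of running maxima, so it is nondecreasing. Because $\ell$ and $u$ are nondecreasing, both operations preserve the bounds $\ell\le b\le u$. Each gap in the sorted prefix is crossed by some step of the original prefix and is therefore at most $\kappa$. The running maximum also has increments at most $\kappa$, including at the junction. Hence the final vector lies in $\mathcal K$. ∎

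### B.2 MONOTONICITY OF THE GRADIENT RATIO

Letting $x'\to x$ in (13) gives
$$H\,\partial_iJ(p)=\frac{N_i(H)}{p_i^2}>0,\qquad N_i(t)=\sum_{k=i+1}^Hf_{t+1}(p_{<k},p_i).\tag{15}$$

**Lemma 7 (Ordered sensitivities)** *If $p\in(0,1)^H$ is nondecreasing, then $\Lambda_i=\frac{d}{d\mu}\log\partial_iJ(p+\mu)\big|_{\mu=0}$ is strictly increasing in $i$.*

*Proof.* Fix $i\le H-2$ and write $x=p_i\le x'=p_{i+1}$.

**Step 1: separating two effects.** Let $\tau_k=\sum_{l<k}1/p_l$. By (11),
$$\frac d{d\mu}f_{H+1}(U+\mu)\Big|_{\mu=0}=\Big(\sum_{v\in U}\frac1v\Big)f_{H+1}(U)-Hf_H(U).$$
It follows that
$$\Lambda_i=\bar\tau_i-\frac1{p_i}-H\frac{N_i(H-1)}{N_i(H)},$$
where $\bar\tau_i$ is the mean of $\tau_k$ under weights proportional to $f_{H+1}(p_{<k},p_i)$ on $i<k\le H$.

Passing from $i$ to $i+1$ removes the smallest index and multiplies the other weights by a factor nondecreasing in $k$, by Lemma 5(2). Hence $\bar\tau_{i+1}>\bar\tau_i$. It suffices to prove
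$$E:=H\Big(\frac{N_{i+1}(H-1)}{N_{i+1}(H)}-\frac{N_i(H-1)}{N_i(H)}\Big)\le\frac1x-\frac1{x'}.\tag{16}$$

**Step 2: a positive mixture.** Set $a_i=x$ and $a_j=p_j-p_{j-1}\ge0$ for $i<j<H$. Define
$$U_j=(p_{<j},x)\quad(j\ge i),\qquad U'_j=(p_{<j},x')\quad(j>i),\qquad U'_i=U'_{i+1}.$$
By (12), $f_{t+1}(p_{<k},y)=p_{k-1}\{Q_t(p_{<k-1},y)-Q_t(p_{<k},y)\}$. For $t\le H$ we have $Q_t(p_{<H},y)=0$, so summation by parts gives
$$N_i(t)=\sum_{j=i}^{H-1}a_jQ_t(U_j),\qquad N_{i+1}(t)=\sum_{j=i}^{H-1}a_jQ_t(U'_j).\tag{17}$$
Let $\pi_j$ and $\pi'_j$ be the probability weights proportional to the two sets of summands at $t=H$. Put $r_j=Q_{H-1}(U_j)/Q_H(U_j)$, and define $r'_j$ likewise.

The ratio $Q_H(U'_j)/Q_H(U_j)$ is at most one for $j=i$. For $j>i$, it is at least one and nondecreasing, by Lemma 5(2). Thus $\pi'$ stochastically dominates $\pi$. By Lemma 5(1), $r_j$ is nonincreasing and $r'_i\le r_i$. Therefore
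$$E=H\Big(\sum_j\pi'_jr'_j-\sum_j\pi_jr_j\Big)\le H\sum_{j>i}\pi'_j(r'_j-r_j).$$

For $j>i$, write $M^j_t=Q_t(p_{<j},x,x')$. Equation (12) gives
$$Q_t(U'_j)=M^j_t+\frac{M^j_{t+1}-M^j_t}{x},\qquad Q_t(U_j)=M^j_t+\frac{M^j_{t+1}-M^j_t}{x'}.$$
Cross-multiplying,
$$r'_j-r_j=\Big(\frac1x-\frac1{x'}\Big)\frac{(M^j_H)^2-M^j_{H-1}M^j_{H+1}}{Q_H(U_j)\,Q_H(U'_j)}.$$
This vanishes for $j=H-1$. For the other indices, use Lemma 5(3) and $M^j_H\le Q_H(U_j)$ to obtain
$$E\le\Big(\frac1x-\frac1{x'}\Big)\frac{\Sigma}{N_{i+1}(H)},\qquad \Sigma=\sum_{j=i+1}^{H-2}a_j\frac{j+2}{H-1-j}M^j_H.\tag{18}$$

**Step 3: proof that $\Sigma\le N_{i+1}(H)$.** Let $Z$ be the progress chain started at $-2$ with successive rates $x,x',p_0,p_1,\dots$. Then $M^j_t=\mathbb P(Z_t\ge j)$, $Z_H\le H-2$, and $Z_{H+1}\le H-1$. Write $q_k=1-p_k$. For $i<k\le H-1$, define
$$\begin{aligned}
\zeta_t(k)&=\mathbb P(Z_t=k)=xx'\,\Pi(p_{<k})\,h_{t-k-2}(1-x,1-x',q_0,\dots,q_k),\\
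S_k&=(1-x)+\sum_{l<k}q_l .
\end{aligned}$$
The variables in this polynomial sum to at least $S_k+2q_k$, because $1-x'\ge q_k$. So (11) gives
$$(H-1-k)\,\zeta_{H+1}(k)\ge(S_k+2q_k)\,\zeta_H(k),\tag{19}$$
where both sides vanish at $k=H-1$.

Fix $i<j\le H-2$ and split $H-1-j=(H-1-k)+(k-j)$. Apply (19) to the first part, and condition on $Z_H$ in the second:
$$(H-1-j)\sum_{k=j}^{H-1}\frac{\zeta_{H+1}(k)}{S_k}\ge\sum_{k=j}^{H-2}\zeta_H(k)\Big[1+\frac{(2+k-j)q_k}{S_k}+\frac{(k+1-j)p_k}{S_{k+1}}\Big].$$
Since $S_k\le S_{k+1}\le k+1+q_k$, the bracket is at least
$$1+\frac{k+1-j+q_k}{k+1+q_k}\ge 2-\frac j{j+1}=\frac{j+2}{j+1}.$$
Thus $\frac{j+2}{H-1-j}M^j_H\le(j+1)\sum_{k\ge j}\zeta_{H+1}(k)/S_k$. Multiplying by $a_j$ and summing gives
$$\Sigma\le\sum_{k=i+1}^{H-1}\frac{\zeta_{H+1}(k)}{S_k}\sum_{j=i+1}^k(j+1)a_j .$$

Use $p_k-v\le p_k(1-v)$ for $v\ge0$, and $q_l\ge1-x$ for $l\le i$. The inner sum satisfies
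$$\sum_{j=i+1}^k(j+1)a_j=(i+2)(p_k-x)+\sum_{l=i+1}^{k-1}(p_k-p_l)\le p_kS_k .$$
Consequently,
$$\Sigma\le\sum_{k=i+1}^{H-1}p_k\zeta_{H+1}(k)=xM^{i+1}_{H+1}+\sum_{j=i+1}^{H-1}a_jM^j_{H+1}.$$
A geometric variable is at least one, so $M^j_{H+1}\le Q_H(U'_j)$. By (17), the last expression is at most $N_{i+1}(H)$. Together with (18), this proves (16). ∎

### B.3 OPTIMALITY FORCES A RAMP

By Lemma 6, $g$ has a nondecreasing maximizer $b\in\mathcal K$. Integrating Lemma 7 along $b+\mu$, $0\le\mu\le m$, shows that $\partial_iJ(b+m)/\partial_iJ(b)$ increases strictly with $i$. There is therefore $j\in\{0,\dots,H-1\}$ with
$$\partial_ig(b)<0\quad(i<j),\qquad \partial_ig(b)>0\quad(i>j).$$
Take $z=b_j-\kappa j$. The constraints give $R^z_i\le b_i$ for $i<j$, $R^z_j=b_j$, and $R^z_i\ge b_i$ for $i>j$. If $R^z\ne b$, then $\nabla g(b)\cdot(R^z-b)>0$. This contradicts maximality on the convex set $\mathcal K$. Hence $b=R^z$, which proves (3). ∎

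## C PROOF FOR THE LOWER ENDPOINT

### C.1 A UNIFORM DETERMINISTIC APPROXIMATION

Let $p$ be $b$ or $b+m$, with $b\in\mathcal K$. Define the travel time $\tau_p(y)=\int_0^y dv/p_{\lfloor v\rfloor}$ for $0\le y\le H$. Let $\xi=\xi(p)<H$ solve $\tau_p(\xi)=H$.

The process $W_t=\tau_p(X_t)-t$ is a martingale started at zero. Its increments have conditional variance $(1-p_{X_t})/p_{X_t}\le1/s$, so $\mathbb EW_H^2\le H/s$. For any constant $c$,
$$X_H-\xi-cW_H=\int_\xi^{X_H}(p_{\lfloor v\rfloor}-c)\,d\tau_p(v).$$
With $c=1/2$, the right side has magnitude at most $|W_H|/2$.

With $c=p_{\lfloor\xi\rfloor}$, its magnitude is at most $\kappa W_H^2$. Indeed, $X_H$ is an integer and $\tau_p'\ge1$, so almost everywhere on the integration interval
$$|\lfloor v\rfloor-\lfloor\xi\rfloor|\le|X_H-\xi|\le|W_H|.$$

Taking expectations gives $|J(p)-\xi(p)/H|\le\varepsilon$. Thus
$$|g(b)-\hat g(b)|\le2\varepsilon,\qquad \hat g(b)=\frac{\xi(b+m)-\xi(b)}H.\tag{20}$$

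### C.2 OPTIMIZING THE DETERMINISTIC GAIN

Given $b\in\mathcal K$, put $y=\xi(b)$, $j=\lfloor y\rfloor$, $z=b_j+\kappa j$, and $r=F^{z,1}$. Then $\underline b_i\le b_i\le r_i$ for $i\le j$, and $r_i\le b_i$ for $i\ge j$.

The coordinate $F^{z,w}_i$ is the projection of $w$ onto $[\underline b_i,r_i]$. As $w$ runs from $s$ to $1$, the vector moves continuously from $\underline b$ to $r$. Choose $w$ so that $F=F^{z,w}$ satisfies $\tau_F(y)=H$.

The function
$$\psi(v)=\frac1{v+m}-\frac{w^2}{(w+m)^2}\cdot\frac1v$$
increases on $(0,w]$ and decreases on $[w,\infty)$. Hence $\psi(F_i)\ge\psi(b_i)$ for $i\le j$. Integrating over $[0,y]$ and using $\tau_F(y)=\tau_b(y)$ gives $\tau_{F+m}(y)\ge\tau_{b+m}(y)$.

Since $F_i\le b_i$ for $i\ge j$, this inequality persists on $[y,H]$. So $\xi(F+m)\le\xi(b+m)$, while $\xi(F)=\xi(b)$. Thus $\hat g(F)\le\hat g(b)$, and (20) gives $g(F)\le g(b)+4\varepsilon$. Taking $b$ to be a minimizer proves the left inequality in (4). The right inequality holds because every $F^{z,w}$ lies in $\mathcal K$. ∎

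## D THE LIMITING GAIN RANGE

Let $\ell(x)=s(1+x)$ and $u(x)=a+sx$ on $[0,1]$, where $a=1-3s$. For a piecewise continuous profile $\ell\le\varphi\le u$, consider motion from zero at speed $\varphi$, and at speed $\varphi+m$. Let $\Gamma(\varphi)$ be the difference between the two positions at time one.

For $b\in\mathcal K$, the profile $\varphi(x)=\ell(x)+\lambda_{\lfloor Hx\rfloor}$ differs from $b_{\lfloor Hx\rfloor}$ by at most $s/H$. All speeds lie in $[s,1]$, so the rescaled travel times and final positions differ by $O(1/H)$. By (20), $g(b)=\Gamma(\varphi)+O(H^{-1/2})$, uniformly in $b$ and $\kappa$. We show that $\Gamma_-\le\Gamma(\varphi)\le\Gamma_+$.

Let $v(t)$ be the speed of the slower motion and $y=\int_0^1v\,dt$ its final position. The faster motion reaches $y$ at time $1-L$, where $L=\int_0^1\frac m{v+m}\,dt$. Bounding its remaining motion gives
$$(\ell(y)+m)\frac{e^{sL}-1}s\le\Gamma(\varphi)\le(u(y)+m)\frac{e^{sL}-1}s.\tag{21}$$
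Comparison with the profiles $\ell$ and $u$ gives $v_-(t):=se^{st}\le v(t)\le ae^{st}=:v_+(t)$. Let $y_\pm$ and $L_\pm$ correspond to $v_\pm$. Direct integration gives
$$\ell(y_-)=se^s,\quad u(y_+)=ae^s,\quad e^{sL_-}-1=\frac{m(e^s-1)}{se^s+m},\quad e^{sL_+}-1=\frac{m(e^s-1)}{ae^s+m}.$$
So the left side of (21) at $(y_+,L_+)$ is $\Gamma_-$, and the right side at $(y_-,L_-)$ is $\Gamma_+$.

**Lower bound.** Since $v+m\le1$,
$$L-L_+=\int_0^1\frac{m(v_+-v)}{(v+m)(v_++m)}\,dt\ge\frac{m(y_+-y)}{ae^s+m}.$$
Also $L_+\le m/(a+m)$, so $L/L_+\ge1+e^{-s}(y_+-y)$. Using $\ell(y)\ge se^s$, we get
$$(\ell(y)+m)\frac L{L_+}\ge\ell(y)+m+s(y_+-y)=\ell(y_+)+m.$$
The function $(e^{sL}-1)/L$ increases with $L$, so (21) gives $\Gamma(\varphi)\ge\Gamma_-$.

**Upper bound.** Since $v\le u(y)$, the same calculation gives
$$L_--L\ge\frac{m(y-y_-)}{(u(y)+m)(se^s+m)}.$$
Using $L_-\le m/(s+m)$ and $e^{-s}\ge s$, we get
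$$(u(y)+m)\frac L{L_-}\le u(y)+m-e^{-s}(y-y_-)\le u(y_-)+m.$$
Now $L\le L_-$ and (21) give $\Gamma(\varphi)\le\Gamma_+$.

**Attainment.** The profile that switches from $u$ to $\ell$ at $y_+$ attains $\Gamma_-$. The profile that switches from $\ell$ to $u$ at $y_-$ attains $\Gamma_+$. If $\kappa H\to\infty$, then eventually $\underline b=\ell$ and $\overline b=u$, and ramps make these switches within $O(1/\kappa)=o(H)$ states. This changes the rescaled travel times by $o(1)$, which proves (6). ∎

## E THE SHAPE OF MINIMIZERS

We prove Proposition 4. All implied constants are independent of $H$ and the rate vector.

**Smoothing.** The Kolmogorov–Rogozin inequality (Rogozin, 1961) has the following consequence. If $k$ independent integer-valued variables each have all atoms at most $1-s$, then every atom of their sum is at most $C/\sqrt{sk}$, for an absolute constant $C$. For rates in $[s,1-s]$, this gives $f_t(p_{<k})=O(t^{-1/2})$ when $k\ge st/2$. When $k<st/2$, the hitting time has mean at most $t/2$ and variance $O(t)$, so Chebyshev's inequality gives the same bound.

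For $1\le t<H$, it follows that $\mathbb P(X_t=k)=f_{t+1}(p_{<k+1})/p_k=O(t^{-1/2})$. By Lemma 5(1), the laws of $X_{t-1}$ and $X_t$ cross once. Their total variation distance is therefore $\max_kf_t(p_{<k})=O(t^{-1/2})$. The distance between $X_{H-1-n}$ and $X_{H-1}$ is thus $O(n/\sqrt H)$, the case $n>H/2$ being trivial.

Conditioning on the extra geometric variable in (15) gives
$$N_l(H)=\sum_{n=0}^{H-1}p_l(1-p_l)^n\,\mathbb E\big[p_{X_{H-1-n}}\mathbf 1\{X_{H-1-n}\ge l\}\big].$$
Hence both $N_l(H)$ and $N_{l+1}(H)$ equal $\nu_l(p)+O(H^{-1/2})$, where
$$\nu_l(p)=\mathbb E\big[p_{X_{H-1}}\mathbf 1\{X_{H-1}>l\}\big].$$

**Each descent contributes little.** Let $b$ be a minimizer and let $X$ have rates $b+m$. At a descent $l$, we have $b_l>\ell_l$ and $b_{l+1}<u_{l+1}$. Since $\kappa=1$, we may lower $b_l$ or raise $b_{l+1}$. Minimality gives $\partial_lg(b)\le0\le\partial_{l+1}g(b)$. With $A(v)=v^2/(v+m)^2$, (15) yields
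$$A(b_l)\,\nu_l(b+m)\le\nu_l(b)+O(H^{-1/2}),\qquad \nu_l(b)\le A(b_{l+1})\,\nu_l(b+m)+O(H^{-1/2}).$$
The derivative $A'$ has a positive lower bound on $[s,1]$, and $\nu_l(b+m)\ge s\,\mathbb P(X_{H-1}>l)$. Therefore
$$(b_l-b_{l+1})\,\mathbb P(X_{H-1}>l)=O(H^{-1/2}).\tag{22}$$

**The total contribution is bounded below.** By (8),
$$D_n(i)\ge1-\frac1s\sum_{l\ge i}(b_l-b_{l+1})_+\,\mathbb P_i(X_n>l).$$
A chain that first uses rates $b$ and then rates $b+m$ is stochastically dominated by $X$, by coupling with common uniform variables. So (7) gives
$$\frac{g(b)}m\ge1-\frac1s\sum_l(b_l-b_{l+1})_+\,\mathbb P(X_{H-1}>l).$$
By (6), the left side tends to $\Gamma_-/m<1/5$. The sum is therefore at least $s/2$ for large $H$. By (22), it has at least $c\sqrt H$ nonzero terms. ∎
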